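# The Price of a Frozen Subspace: A Sharp Rank Threshold for Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers update an $m\times n$ weight matrix inside an $r$-dimensional subspace that is refreshed from time to time. Experiments suggest that pretraining suffers when this subspace stops moving. We determine how much it has to move, in a spiked model with a rank-one target and signal-to-noise ratio $\lambda>1$. There is a sharp threshold at $r=m/\lambda^2$. Above it, one frozen subspace learns the target in $O(\log n)$ gradient steps. Below it, every optimizer must either introduce $\Omega(m\log n)$ new directions at its refreshes or take $n^{1/2-\epsilon}$ steps, for any fixed $\epsilon>0$. This holds for every selection rule and inner optimizer, even with exact full gradients and unlimited memory. Random subspace sampling matches the bound. At any fixed rank fraction below the threshold, sampled subspaces therefore need logarithmically many steps and frozen ones need polynomially many.

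## 1 Introduction

Optimizer states account for much of the memory used to pretrain large language models. GaLore [1] shrinks them by projecting each gradient onto its leading $r$ singular vectors, and GoLore [2] uses a random subspace instead. Both keep a subspace for a period of steps and then refresh it.

Zhang et al. [3] report that the leading subspace nearly stops changing during pretraining. They argue that this confines the cumulative update and harms the model. Their remedy, SARA, samples singular vectors with probabilities weighted by the singular values. Their analysis, like that of [2], bounds the time to reach a small gradient. It does not say whether a moving subspace is needed, or how much movement suffices.

Movement is plainly needed to write down a high-rank solution. But the case for low-rank training is that the useful signal has low rank, and then a small subspace can represent it. This leads to our question:

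> *If the target has low rank, how much must a low-rank optimizer change its subspace in order to find it?*

We answer it for the unfolded form of order-four tensor PCA [4], a standard model of learning from an uninformative start. Our contributions are as follows.

- **A lower bound for all subspace rules.** If $r/m$ stays below $1/\lambda^2$, an optimizer that introduces at most $c\,m\log n$ new directions has vanishing correlation with the target after $n^{1/2-\epsilon}$ steps (Theorem 3.1). Within this horizon, longer periods cannot substitute for refreshes.
- **Sharpness of the threshold.** If $r/m$ stays above $1/\lambda^2$, one fixed subspace succeeds in $O(\log n)$ steps (Theorem 3.2, Part 1).
- **Optimality of sampling.** At any rank, $O(\delta^{-1}\log n)$ refreshes suffice for a sampler that is independent of the initialization and has minimum inclusion probability $\delta$ (Theorem 3.2, Part 2). This matches the lower bound when $\delta\asymp r/m$.

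To our knowledge, this is the first sharp rank threshold that holds over all subspace optimizers.

**Roadmap.** Section 2 defines the problem and the class of optimizers. Section 3 states the results. Section 4 reviews related work and Section 5 concludes. Proofs are in Appendix A, and limitations are in Appendix B.

## 2 Preliminaries

Throughout, $m\le n\le m^2$ and $n\to\infty$, while $\lambda>1$ is fixed. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_j$ for the $j$-th largest singular value. For a subspace $S\subseteq\mathbb R^m$, the space $S\otimes\mathbb R^n$ consists of the matrices with columns in $S$, and $\Pi_S$ projects onto it.

**The Learning Problem.** The target is $\Theta=uv^\top/\sqrt n$, where $u$ is uniform on the unit sphere of $\mathbb R^m$ and $v\sim N(0,I_n)$. The noise is $\Xi=(\mathcal A+\mathcal A^\top)/\sqrt{2mn}$, where $\mathcal A$ is an $mn\times mn$ standard Gaussian matrix acting on $\mathbb R^{m\times n}$. All three of $u,v,\mathcal A$ are independent. The data and the training loss are

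$$
MX=\lambda\langle X,\Theta\rangle\Theta+\Xi X,\qquad f(X)=\tfrac14\|X\|_F^4-\tfrac12\langle X,MX\rangle .
$$

Up to a constant, $f(X)$ is $\frac14\|X\otimes X-M\|_F^2$. Its gradient is $\|X\|_F^2X-MX$. Averaging over $\Xi$ gives the population loss, whose minimizers $\pm\sqrt\lambda\,\Theta$ have rank one.

Let $\operatorname{corr}(X)=|\langle X,\Theta\rangle|/\|X\|_F$. An optimizer **learns** if its output has correlation at least a positive constant w.h.p. An output with vanishing correlation has population loss at least $-o(1)$, whereas the optimum tends to $-\lambda^2/4$.

**Low-Rank Optimizers.** A rank-$r$ optimizer evaluates $\nabla f$ at an arbitrary initial point and then works in periods. At the start of period $j$ it chooses $P_j\in\mathbb R^{m\times r}$ with orthonormal columns. Each point that it queries during this period has the form

$$
(\text{a linear combination of earlier query points})+P_jB,\qquad B\in\mathbb R^{r\times n}.
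$$

It sees the entire exact gradient at every query. All its choices, including the period lengths, may be arbitrary randomized functions of the past. Its final output may be any nonzero matrix.

This class contains GaLore, GoLore and SARA with any inner optimizer and with weight decay. It also contains subspace tracking [5] and error feedback [6]. It excludes Fira [7], whose updates have a full-rank residual.

**Turnover.** Let $S_j$ be the range of $P_j$. Refresh $j$ introduces $d_j=\dim(S_{j-1}+S_j)-r$ new directions. The **turnover** of the optimizer is the worst-case value of $\sum_{j\ge2}d_j$. A frozen subspace has turnover zero, and $K$ periods have turnover at most $Kr$.

If $P_{j-1}$ and $P_j$ select columns from one orthonormal basis, then

$$
d_j=r\,\bigl(1-\operatorname{overlap}(P_{j-1},P_j)\bigr),
$$

where $\operatorname{overlap}(P,P')=\|P^\top P'\|_F^2/r$ is the statistic measured in [3].

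## 3 Methodology

We first give the lower bound (Section 3.1). We then describe a projected gradient method (Section 3.2) and show that it matches the bound (Section 3.3).

### 3.1 Frozen Subspaces Below the Critical Rank

**Theorem 3.1** (Necessary turnover; see Appendix A.5 for the proof). *Fix $0<\rho<1/\lambda^2$ and $0<\epsilon<1/2$. There is $c=c(\lambda,\rho,\epsilon)>0$ with the following property. Suppose that an optimizer has rank $r\le\rho m$, has turnover at most $c\,m\log n$, and evaluates at most $n^{1/2-\epsilon}$ gradients. Then its output satisfies, w.h.p.,*

$$
\operatorname{corr}(\widehat X)^2\le\frac1{m\sqrt n}.
$$

The obstacle is not representation. The output is unrestricted, and even a fixed subspace of dimension $\rho m$ contains a matrix of correlation about $\sqrt\rho$.

The proof views training as a feedback loop. Each gradient carries a faint copy of $\Theta$, and a later query inherits that copy in proportion to its alignment with the gradient. A change of measure makes this precise for arbitrary algorithms: the accumulated signal is controlled by $(I-J)^{-1}$, where $J$ is the triangular matrix of these alignments, scaled by $\lambda$.

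While the updates stay within $\rho m$ dimensions, all but boundedly many singular values of the corresponding block of $J$ are at most roughly $\lambda\sqrt\rho<1$. Such a stretch of training has bounded gain, regardless of its length within our horizon. Polynomial amplification needs $\Omega(\log n)$ stretches.

### 3.2 Projected Gradient Descent with Sampled Subspaces

**Algorithm 1.** *Input:* a squared radius $a$, a period length $\tau$, and projectors $P_1,\dots,P_K$.

1. Draw $X$ uniformly from the sphere $\|X\|_F^2=a$. Set $\eta=1/(2a)$.
2. For $j=1,\dots,K$, repeat the following $\tau$ times: set $X\leftarrow X-\eta P_jP_j^\top\nabla f(X)$, then rescale $X$ so that $\|X\|_F^2=a$.
3. Return $X$.

The algorithm uses only projected gradients. We call its projectors a **$\delta$-sampler** if the initial point is independent of $(\Theta,\Xi,P_1,\dots,P_K)$ and

$$
\mathbb E\bigl[P_jP_j^\top\mid\Theta,\Xi,P_1,\dots,P_{j-1}\bigr]\succeq\delta I_m .
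$$

Uniform sampling has $\delta=r/m$.

Another example is SARA's rule applied to a singular basis and spectrum that no longer change. Suppose that the smallest singular value is at least $\alpha$ times the average. Each of the $r$ draws then picks any given remaining vector with probability at least $\alpha/m$. Hence one can take $\delta=1-(1-\alpha/m)^r\ge\alpha r/(2m)$. In the same situation, dominant selection has turnover zero.

### 3.3 Provable Optimality of Sampling

**Theorem 3.2** (Sufficient turnover; see Appendix A.6 for the proof). *For a suitable constant $a$, Algorithm 1 learns in each of the following cases.*

- **Part 1 (frozen).** *Here $r=\lceil\rho m\rceil$ for a fixed $\rho\in(1/\lambda^2,1]$. The algorithm is initialized and run in the first $r$ rows for $O(\log n)$ steps.*
- **Part 2 (sampled).** *Here $r$ is arbitrary and $1\le\tau\le n$. The algorithm runs for $K=O(\delta^{-1}\log n)$ periods with a $\delta$-sampler, where $\delta\ge n^{-2}$.*

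Combining the two theorems, with uniform sampling and $\tau=1$, gives the following.

**Corollary 3.3** (Sharp threshold). *Fix $0<\epsilon<1/4$. Suppose that $r/m\to\rho\in[0,1]$ and $r\ge m\,n^{-1/2+2\epsilon}$. The least turnover with which a rank-$r$ optimizer learns within $n^{1/2-\epsilon}$ gradient evaluations is*

$$
\begin{cases}0,&\rho>1/\lambda^2,\\[2pt] \Theta(m\log n),&\rho<1/\lambda^2.\end{cases}
$$

*If $0<\rho<1/\lambda^2$, sampling learns in $O(\log n)$ steps, while no optimizer with a frozen subspace of the same rank learns in $n^{1/2-\epsilon}$ steps.*

This bottleneck belongs to the initial search. Lemma A.1 implies that, w.h.p., $\|\Xi X\|=O(m^{-1/2})$ simultaneously for all unit rank-one $X$. If such an $X$ already has correlation much larger than $m^{-1/2}$, the top singular pair of $MX$ recovers $\pm\Theta$ from one gradient.

## 4 Related Work

**Memory-Efficient Optimizers.** He et al. [2] construct gradient noise under which GaLore fails to converge. That result concerns one selection rule, whereas Theorem 3.1 covers all rules and uses exact gradients. Li et al. [8] find the projection distribution that minimizes the error of an unbiased gradient estimator. Thomas [9] reports that only a small core of the dominant subspace is reproducible. We take no position on when freezing occurs; our results concern its cost.

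**Query Lower Bounds.** The closest work is that of Simchowitz, El Alaoui and Recht [10], who prove logarithmic lower bounds for unrestricted queries to a spiked Wigner matrix. We borrow their reduction to orthonormal queries with fresh noise. Meyer, Swartworth and Woodruff [11] treat well-conditioned Kronecker queries. Their bounds grow exponentially in the number of factors, but not with the width when there are two factors. Adaptive vector contractions in order-three tensor PCA are studied in [12]. In our setting the queries may have full rank, and only the movement of the update subspace is limited.

**Tensor PCA and Saddle Escape.** Montanari and Richard [4] identified the advantage of unfolding over tensor power iteration. Dudeja and Hsu [13] prove tradeoffs between memory, samples and passes; our optimizer has unlimited memory.

For one fixed subspace and the spectral method, the value $1/\lambda^2$ follows from the known outlier transition [14, 15]. What is new is that no adaptive or nonlinear method improves it within our horizon, and that operating below it costs $\Theta(m\log n)$ new directions. The feedback picture resembles state evolution [16], which treats a fixed number of iterations. Our upper bound adapts the monotone quadratic argument used for randomized coordinate descent in [17].

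## 5 Conclusion

In this model the value of subspace exploration changes abruptly at $r=m/\lambda^2$. Above that rank none is needed. Below it, fast learning requires order $m\log n$ new directions even though the target has rank one, and no selection rule reduces this number by more than a constant factor relative to sampling.

# Appendix

## A Proof Details

We use the following standard facts about a standard Gaussian array $G$ [18].

- If $G$ is a $p\times q$ matrix, then $\mathbb E\|G\|\le\sqrt p+\sqrt q$.
- A supremum of $\langle G,x\rangle$ over unit vectors $x$ has variance at most one. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- (Chevet.) For sets $\mathcal S,\mathcal S'$ of unit vectors, $\mathbb E\sup_{x\in\mathcal S,y\in\mathcal S'}\langle G,x\otimes y\rangle$ is at most the sum of their Gaussian widths.

We also use the outlier theorem [14, 15]. In probability, $\|\Xi\|\to2$. If $\phi$ is an independent unit vector and $s\to s_0>1$, the top eigenvalue of $s\,\phi\otimes\phi+\Xi$ tends to $s_0+1/s_0$.

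### A.1 Two Auxiliary Lemmas

**Lemma A.1** (Width of a polynomial image). *Let $F:\mathbb R^p\to\mathbb R^q$ be a polynomial map of degree at most four. For a standard Gaussian $G\in\mathbb R^q$ and an absolute constant $C$,*

$$
\mathbb E\sup_{\theta:\,F(\theta)\ne0}\frac{\langle G,F(\theta)\rangle}{\|F(\theta)\|}\le C\sqrt p .
$$

*Proof.* By Warren's bound [19, 20], $k\ge p$ polynomials of degree at most four in $p$ variables have at most $(Ck/p)^p$ sign patterns. So the halfspaces $\{x:\langle x,F(\theta)\rangle>0\}$ have VC dimension $O(p)$. Their covering numbers at scale $t$, in $L^2$ of any probability measure, are therefore at most $(2/t)^{O(p)}$ [18, Chapter 8].

Under the Gaussian measure, the squared $L^2$ distance between two such halfspaces is the angle between their normals divided by $\pi$. Hence the unit normals also have Euclidean covering numbers $(C/t)^{O(p)}$. Dudley's entropy integral gives the claim. ∎

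**Lemma A.2** (Nilpotent matrices with few large singular values). *Suppose that $J$ is nilpotent, $\|J\|\le L$, and $\sigma_{\ell+1}(J)\le\theta<1$. Then $\|(I-J)^{-1}\|$ is bounded by a constant depending only on $L,\ell,\theta$.*

*Proof.* Write $J=J_0+UV^\top$, where $\|J_0\|\le\theta$, $\|U\|\le L$, $\|V\|\le1$, and $U,V$ have $\ell$ columns. Fix $b\in(1,1/\theta)$. For complex $|z|\le b$, put

$$
F(z)=I_\ell-zV^\top(I-zJ_0)^{-1}U .
$$

Then $\|F(z)\|\le D:=1+bL/(1-b\theta)$. Nilpotence gives $\det(I-zJ_0)\det F(z)=\det(I-zJ)=1$, so $\det F$ has no zeros.

Thus $\psi=\ell\log D-\log|\det F|$ is nonnegative and harmonic, with $\psi(0)=\ell\log D$. Harnack's inequality gives $\psi(1)\le\frac{b+1}{b-1}\ell\log D$. This bounds $\|F(1)^{-1}\|\le D^{\ell-1}/|\det F(1)|$. Finally, with $G=(I-J_0)^{-1}$, Woodbury's identity reads $(I-J)^{-1}=G+GUF(1)^{-1}V^\top G$. ∎

### A.2 Reduction to Epochs with Fresh Noise

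Take an optimizer as in Theorem 3.1 and fix $\rho'\in(\rho,1/\lambda^2)$. Set

$$
T_0=\lfloor n^{1/2-\epsilon}\rfloor,\qquad k=3+\Bigl\lfloor\frac{c\log n}{\rho'-\rho}\Bigr\rfloor,\qquad T=kT_0 .
$$

Split $\{1,\dots,T\}$ into $k$ consecutive **epochs** of length $T_0$. The **ideal oracle** answers a query $X_t$ with

$$
Y_t=\lambda\sqrt{mn}\,\langle X_t,\Theta\rangle\Theta+Z_t,\tag{1}
$$

where the $Z_t$ are fresh standard Gaussian $m\times n$ matrices.

**Lemma A.3** (Reduction). *The optimizer can be simulated by $T$ queries to the ideal oracle, preserving the joint law of $(\Theta,\widehat X)$. For every sequence of answers, the following hold.*

1. *The queries are pairwise orthogonal, have Frobenius norm zero or one, and span a space containing $\widehat X$.*
2. *In each epoch, either at most one query is nonzero, or all queries lie in $\mathcal V+S\otimes\mathbb R^n$ with $\dim S\le\rho'm$. Here $\mathcal V$ is the span of the queries before the epoch, and $S$ may depend on the answers within it.*

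*Proof.* Treat the output as a last query. Give it and the initial point one group each.

Group the periods greedily: a group that begins at period $i$ closes just before the first period $j$ with $\dim(S_i+\dots+S_j)>\rho'm$. This dimension is at most $r+d_{i+1}+\dots+d_j$. Each closure therefore uses more than $(\rho'-\rho)m$ turnover, on disjoint index ranges. So there are at most $k$ groups in total.

Apply Gram–Schmidt to the queries, replacing dependent ones by zero. By linearity of $M$, the original gradients can be recovered. Pad each group to length $T_0$ with zero queries, and add groups of zero queries if needed. This gives properties 1 and 2.

It remains to simulate $MX_t$ for a unit query, as in [10]. Let $\Pi$ project onto the orthogonal complement of the earlier queries. By symmetry of $M$, the component $(I-\Pi)MX_t=\sum_{i<t}\langle X_t,MX_i\rangle X_i$ is known.

Conditionally on $\Theta$ and the past, $\Pi\Xi\Pi$ has the law of $\Pi\Xi'\Pi$ for a fresh copy $\Xi'$. This follows by induction from orthogonal invariance and the independence of the entries. Moreover, $\Xi'X_t$ has the law of $(Z_t+\zeta X_t)/\sqrt{mn}$ for an independent $\zeta\sim N(0,1)$. Hence $\Pi(Y_t+\zeta X_t)/\sqrt{mn}$ has the correct conditional law for $\Pi MX_t$. ∎

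### A.3 Change of Measure

Let $\mathbb P$ be the law of the simulation. Let $\mathbb P_0$ be the **null law**, under which $Y_t=Z_t$, so that the transcript is independent of $(u,v)$. The transcript includes the random seed. Define

$$
w_t=\sqrt m\,X_t^\top u,\qquad g_t=Y_t^\top u/\sqrt n,\qquad y_t=\lambda w_t^\top v,\qquad s_t=\sum_{i\le t}y_i^2 .
$$

Then $y_t=\lambda\sqrt{mn}\langle X_t,\Theta\rangle$, and so

$$
\operatorname{corr}(\widehat X)^2\le s_T/(\lambda^2mn).\tag{2}
$$

With $W_t=[w_1,\dots,w_t]$, also define

$$
B_t=\lambda\sum_{i\le t}g_iw_i^\top,\qquad C_t=\lambda W_t^\top(I-B_{t-1})^{-1},
$$

and let $h_t^\top$ be the last row of $C_t$. The matrix determinant lemma gives

$$
\det(I-B_t)=\det(I-B_{t-1})\,(1-h_t^\top g_t).\tag{3}
$$

By induction, all these inverses exist almost surely. Both $C_t$ and $h_t$ are determined by $u$ and the transcript before $Y_t$.

**Lemma A.4** (Transfer from the null law). *Let $A\ge1$ satisfy $A\log n=o(\sqrt n)$. Suppose that, w.h.p. under $\mathbb P_0$,*

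$$
\max_{t\le T}\|C_t\|_F^2\le A\qquad\text{and}\qquad\sum_{t\le T}\|h_t\|^2\le A .
$$

*Then $s_T\le A':=16A\log n$ w.h.p. under $\mathbb P$.*

*Proof.* **Step 1: a Gaussian reference law.** By (1), the log-likelihood ratio of $\mathbb P$ to $\mathbb P_0$ after $t$ answers is $v^\top B_tv-s_t\|v\|^2/(2n)$. Completing the square with the prior of $v$ gives

$$
-\frac{\|v\|^2}2+v^\top B_tv-\frac{s_t\|v\|^2}{2n}=-\frac{\|(I-B_t)v\|^2}2+D_t,\qquad 2D_t:=\|B_tv\|^2-\frac{s_t\|v\|^2}n .
$$

Define $\mathbb Q_t$ as follows. Draw $u$ and the transcript up to time $t$ from $\mathbb P_0$, and set $v=(I-B_t)^{-1}\xi$ for an independent $\xi\sim N(0,I_n)$. On these variables,

$$
\frac{d\mathbb P}{d\mathbb Q_t}=\frac{e^{D_t}}{|\det(I-B_t)|}.\tag{4}
$$

**Step 2: the density stays bounded.** Let $\kappa_1$ be the first $t$ at which $\|C_t\|_F^2$ or $\sum_{i\le t}\|h_i\|^2$ exceeds $A$. Let $\kappa_2$ be the first $t$ with $s_t>A'$, and let $\kappa=\min(\kappa_1,\kappa_2)$. We claim that, w.h.p. under $\mathbb P$,

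$$
D_t\le1\quad\text{and}\quad\det(I-B_t)\ge\tfrac12\qquad\text{for all }t<\kappa,\ t\le T.\tag{5}
$$

Work in the filtration generated by $u$, $v$ and the transcript. Under $\mathbb P$ we have $g_t=y_tv/n+z_t$, with fresh $z_t\sim N(0,I_n/n)$. The event $\{t<\kappa\}$ is determined before $z_t$ is drawn. For this step, replace $y_t$ and $h_t$ by zero for $t\ge\kappa$. They remain predictable, and now $s_T\le A'$ and $\sum_t\|h_t\|^2\le A$ surely.

Put $\mu_t=\sum_{i\le t}y_iz_i$. For $t<\kappa$ we have $B_tv=s_tv/n+\mu_t$, so

$$
2D_t=(\|\mu_t\|^2-s_t)+s_t\Bigl(1-\frac{\|v\|^2}n\Bigr)+\frac{2s_t\,v^\top\mu_t}n+\frac{s_t^2\|v\|^2}{n^2}.
$$

We bound the four terms uniformly in $t$.

- The first is a martingale whose increments have conditional variance $(4y_t^2\|\mu_{t-1}\|^2+2y_t^4)/n$. Doob's inequality gives $\mathbb E\max_t\|\mu_t\|^2\le4A'$, so its total variance is at most $18A'^2/n$. Its maximum is $O_{\mathbb P}(A'/\sqrt n)$.
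- The second is $O_{\mathbb P}(A'/\sqrt n)$.
- The martingale $v^\top\mu_t$ has variance at most $A'$, so the third is $O_{\mathbb P}(A'^{3/2}/n)$.
- The fourth is $O_{\mathbb P}(A'^2/n)$.

All four tend to zero.

For the determinant, write $h_t^\top g_t=y_th_t^\top v/n+h_t^\top z_t$. The absolute values of the first terms sum to at most $\sqrt{AA'}\,\|v\|/n=o_{\mathbb P}(1)$. The second terms are martingale differences of total variance at most $A/n$. So the partial sums of $h_t^\top g_t$ are uniformly $o_{\mathbb P}(1)$, and so is the sum of their squares. By (3), $\det(I-B_t)=1+o_{\mathbb P}(1)$ uniformly for $t<\kappa$. This proves (5).

**Step 3: the first failure.** The event $\{\kappa=t\}$ is determined before the $t$-th answer. Hence (4) and (5) give

$$
\mathbb P(\kappa\le T)\le o(1)+2e\sum_{t\le T}\Bigl[\mathbb P_0(\kappa_1=t)+\mathbb Q_{t-1}\bigl(\|C_t\|_F^2\le A,\ s_t>A'\bigr)\Bigr].
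$$

The first terms sum to $o(1)$ by hypothesis. Under $\mathbb Q_{t-1}$ we have $s_t=\|C_t\xi\|^2$, with $\xi$ independent of $C_t$. When $\|C_t\|_F^2\le A$,

$$
\mathbb E_\xi\,e^{s_t/(4A)}=\prod_i\Bigl(1-\frac{\sigma_i(C_t)^2}{2A}\Bigr)^{-1/2}\le\sqrt2 .
$$

Each second term is therefore at most $\sqrt2\,n^{-4}$, and $\mathbb P(\kappa\le T)=o(1)$. ∎

### A.4 The Feedback Matrix

Define $T\times T$ matrices by

$$
H_{it}=\lambda w_i^\top g_t,\qquad\bar H_{it}=\lambda\langle X_i,Y_t\rangle/\sqrt{mn},
$$

and let $J$ be the strictly lower triangular part of $\bar H$.

**Lemma A.5** (Bounded gain per epoch). *The following hold under $\mathbb P_0$.*

- **Part 1.** *$\mathbb E\|H-\bar H\|_F^2+\mathbb E\|\bar H-J\|_F^2=O(n^{-\epsilon}\log n)$.*
- **Part 2.** *W.h.p., $\|(I-J)^{-1}\|\le C_*^k$, where $C_*$ depends only on $\lambda$ and $\rho'$.*

**Proof of Part 1.** We have $H_{it}=\lambda\sqrt{m/n}\;u^\top X_iY_t^\top u$, and $u$ is independent of the transcript. For a fixed matrix $Q$, the form $u^\top Qu$ has mean $\operatorname{tr}Q/m$ and variance at most $2\|Q\|_F^2/m^2$. Thus $\mathbb E_uH=\bar H$, and

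$$
\mathbb E\|H-\bar H\|_F^2\le\frac{2\lambda^2}{mn}\,\mathbb E\sum_{i,t}\|X_iY_t^\top\|_F^2\le\frac{2\lambda^2T}{mn}\,\mathbb E\Bigl\|\sum_tY_t^\top Y_t\Bigr\|\le6\lambda^2\Bigl(\frac Tm+\frac{T^2}n\Bigr).
$$

The last step bounds the expected squared norm of an $mT\times n$ Gaussian matrix by $3(n+mT)$.

For $t\ge i$, the answer $Y_t$ is independent of $X_i$. So $\mathbb E\|\bar H-J\|_F^2\le\lambda^2T^2/(mn)$. Now use $m\ge\sqrt n$ and $T=O(n^{1/2-\epsilon}\log n)$.

**Proof of Part 2.** The nonzero queries are orthonormal, and the answers form an $mn\times T$ Gaussian matrix. Hence $\|\bar H\|\le2\lambda$ w.h.p., and Part 1 gives $\|J\|\le3\lambda$ w.h.p.

Fix an epoch. Let $\mathcal X$ and $\mathcal Y$ be the $mn\times T_0$ matrices whose columns are its queries and answers. Its diagonal block of $\bar H$ is $\lambda\mathcal X^\top\mathcal Y/\sqrt{mn}$. The Gaussian matrix $\mathcal Y$ is independent of the earlier span $\mathcal V$.

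Fix an integer $j$. We prove two estimates. Each holds with probability $1-e^{-\Omega(n)}$, simultaneously for all $S$ with $\dim S\le\rho'm$.

*Directions inside $S$.* View $\mathcal Y$ as an $m\times n\times T_0$ array. Consider the supremum of $\langle\mathcal Y,x\otimes Q\rangle$ over unit $x\in\mathbb R^m$ and over $Q\in\mathbb R^{n\times T_0}$ with rank at most $j$ and $\|Q\|_F=1$. By Chevet's inequality, its mean is at most $\sqrt m+\sqrt j(\sqrt n+\sqrt{T_0})$. By concentration, it is at most $(\sqrt j+2)\sqrt n$.

Consequently, for all unit $x$ and all orthonormal $q_1,\dots,q_j\in\mathbb R^{T_0}$,

$$
\sum_{i\le j}\|(\mathcal Yq_i)^\top x\|^2\le(\sqrt j+2)^2n .
$$

Sum over an orthonormal basis of $S$, taking the $q_i$ to be the top right singular vectors of $\Pi_S\mathcal Y$. This gives

$$
\sigma_j(\Pi_S\mathcal Y)\le\sqrt{\rho'mn}\,\bigl(1+2/\sqrt j\bigr).\tag{6}
$$

*Directions inherited from earlier epochs.* Let $\mathcal U=(I-\Pi_S)\mathcal V$, with orthogonal projector $\Pi_{\mathcal U}$. Let $F$ be a best rank-$j$ approximation of $\Pi_{\mathcal U}\mathcal Y$. If $F\ne0$, then

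$$
\frac{\langle\mathcal Y,F\rangle}{\|F\|_F}=\|F\|_F\ge\sqrt j\,\sigma_j(\Pi_{\mathcal U}\mathcal Y).
$$

Moreover, $F=\sum_{i\le j}(LV_i)\otimes q_i$ for some $L\in\mathbb R^{m\times m}$, $V_i\in\mathcal V$ and $q_i\in\mathbb R^{T_0}$. Given $\mathcal V$, this expression is a cubic polynomial map of at most $m^2+2jT\le2mn$ variables. Lemma A.1 and concentration give an absolute constant $C'$ such that

$$
\sigma_j(\Pi_{\mathcal U}\mathcal Y)\le C'\sqrt{mn/j}.\tag{7}
$$

*One epoch.* The space $\mathcal V+S\otimes\mathbb R^n$ is the orthogonal sum of $S\otimes\mathbb R^n$ and $\mathcal U$. If the queries lie in it, then $\mathcal X^\top\mathcal Y=\mathcal X^\top\Pi_S\mathcal Y+\mathcal X^\top\Pi_{\mathcal U}\mathcal Y$. By (6), (7) and Weyl's inequality,

$$
\sigma_{2j}\bigl(\lambda\mathcal X^\top\mathcal Y/\sqrt{mn}\bigr)\le\lambda\sqrt{\rho'}+\lambda(2+C')/\sqrt j .
$$

The same bound is trivial if at most one query is nonzero. Since $\lambda\sqrt{\rho'}<1$, we can fix $j$ so that the right side is below one.

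Take a union bound over the epochs and apply Part 1. W.h.p., every diagonal block of $J$ has $\sigma_{2j}\le\theta$, for a fixed $\theta<1$. These blocks are nilpotent and have norm at most $3\lambda$. If $J_{\rm d}$ is the block diagonal part of $J$, Lemma A.2 gives $\|(I-J_{\rm d})^{-1}\|\le C''$ for a constant $C''\ge1$.

*All epochs.* The matrix $G=(I-J_{\rm d})^{-1}(J-J_{\rm d})$ is strictly block lower triangular, so $G^k=0$. Also $\|G\|\le6\lambda C''$. Therefore

$$
\|(I-J)^{-1}\|=\Bigl\|\sum_{i=0}^{k-1}G^i(I-J_{\rm d})^{-1}\Bigr\|\le(12\lambda C'')^k.\qquad∎
$$

### A.5 Proof of Theorem 3.1

Choose $c$ so small that $R:=C_*^k\le n^{\epsilon/8}$ for large $n$. Under $\mathbb P_0$ we have $\mathbb E\|w_t\|^2\le1$. By Lemma A.5 and Markov's inequality, the following hold w.h.p. under $\mathbb P_0$:

$$
\|(I-J)^{-1}\|\le R,\qquad\|H-J\|_F\le\frac1{2R},\qquad\|W_T\|_F^2\le T\log n .
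$$

We verify the hypotheses of Lemma A.4 on this event, with $A=4\lambda^2R^2T\log n$.

Let $J_t$ be the leading $t\times t$ block of $J$. Let $H_t'$ be the leading block of $H$ with its last column set to zero. Since $J$ is strictly lower triangular, $\|(I-J_t)^{-1}\|\le R$ and $\|H_t'-J_t\|\le1/(2R)$. Hence $\|(I-H_t')^{-1}\|\le2R$. The identity $U(I-VU)^{-1}=(I-UV)^{-1}U$ gives

$$
C_t=\lambda(I-H_t')^{-1}W_t^\top ,
$$

so $\|C_t\|_F^2\le A$.

Next let $\Lambda$ be the $T\times T$ matrix whose $t$-th row is the last row of $(I-H_t')^{-1}$, padded with zeros. The rows of $\lambda\Lambda W_T^\top$ are the vectors $h_t^\top$. We have

$$
(I-H_t')^{-1}-(I-J_t)^{-1}=(I-J_t)^{-1}(H_t'-J_t)(I-H_t')^{-1}.
$$

The last row of $(I-J_t)^{-1}(H_t'-J_t)$ consists of the first $t-1$ entries of row $t$ of $(I-J)^{-1}(H-J)$, followed by a zero. Summing squared row norms gives

$$
\|\Lambda-(I-J)^{-1}\|_F\le2R\,\|(I-J)^{-1}(H-J)\|_F\le R .
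$$

Thus $\|\Lambda\|\le2R$ and $\sum_t\|h_t\|^2\le A$.

Finally, $A\log n=O(n^{1/2-3\epsilon/4}\log^3n)=o(\sqrt n)$. Lemma A.4 gives $s_T\le\lambda^2\sqrt n$ w.h.p. under $\mathbb P$, and (2) completes the proof. ∎

### A.6 Proof of Theorem 3.2

**Proof of Part 2.** Let $b=2$ be the limiting norm of the noise and $b'=\lambda+1/\lambda$ the limiting top eigenvalue of $M$. Set

$$
\gamma=(b'-b)/4,\qquad a=b+2\gamma,\qquad N=M-aI,\qquad q(X)=\langle X,NX\rangle .
$$

W.h.p., $\|\Xi\|\le a-\gamma$ and the top eigenvalue $\nu$ of $N$ lies in $[\gamma,3\gamma]$. Condition on such $(\Theta,\Xi)$. Then $\|N\|<2a=1/\eta$. By interlacing, $\nu$ is the only positive eigenvalue of $N$. Let $E$ be its unit eigenvector.

On the sphere $\|X\|_F^2=a$ we have $\nabla f(X)=-NX$. So, up to rescaling, each step applies the invertible linear map $I+\eta PP^\top N$. Let $\Phi$ be the product of all $K\tau$ such maps. The output is a multiple of $\Phi X_0$, where $X_0$ is the initial point. For every $Y$,

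$$
q(Y+\eta PP^\top NY)\ge q(Y)+\eta\|P^\top NY\|_F^2.\tag{8}
$$

First follow the linear trajectory started at $E$, along which $q\ge\gamma$. Every point $Y$ on it satisfies

$$
\|NY\|_F^2\ge\nu^2\langle Y,E\rangle^2\ge\gamma\,q(Y).
$$

At the first step of a period, put $\chi=\|P^\top NY\|_F^2/\|NY\|_F^2\in[0,1]$. Its conditional mean is at least $\delta$. By (8), the period multiplies $1/q$ by at most $(1+\eta\gamma\chi)^{-1}\le1-\eta\gamma\chi/2$. Hence

$$
\mathbb E\bigl[1/q(\Phi E)\bigr]\le\gamma^{-1}e^{-\eta\gamma\delta K/2}.
$$

With $K=\lceil20\log n/(\eta\gamma\delta)\rceil$, Markov's inequality gives $q(\Phi E)\ge n^9$ w.h.p. So $\|\Phi\|\ge n^{9/2}/\sqrt{2a}$.

The point $X_0$ is independent of $\Phi$ and uniform on a sphere in dimension at most $n^2$. W.h.p., its component along a top right singular vector of $\Phi$ has size at least $n^{-2}$. Thus

$$
\|\Phi X_0\|_F\ge n^{5/2}/\sqrt{2a}.\tag{9}
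$$

Suppose that $q(\Phi X_0)\le0$. Sum (8) along the linear trajectory started at $X_0$. The squared step lengths add up to at most $\eta|q(X_0)|\le a$. Hence

$$
\|\Phi X_0\|_F\le\sqrt a\,(1+\sqrt{K\tau})=O(n^{3/2}\sqrt{\log n}),
$$

which contradicts (9). So $q(\Phi X_0)>0$ w.h.p. Since $\|\Xi\|\le a-\gamma$, this implies $\operatorname{corr}(\Phi X_0)^2\ge\gamma/\lambda$.

**Proof of Part 1.** Let $S$ be the span of the first $r$ coordinates, and let $\Theta_S=\Pi_S\Theta$. The compression of $M$ to $S\otimes\mathbb R^n$ is

$$
\lambda\,\Theta_S\otimes\Theta_S+\sqrt{r/m}\;\Xi',
$$

where $\Xi'$ is normalized Gaussian noise of the same form in dimension $rn$. We have $\|\Theta_S\|_F^2\to\rho$ in probability, and $\lambda\sqrt\rho>1$. By the outlier theorem, the noise norm tends to $b=2\sqrt\rho$ and the top eigenvalue tends to $b'=\lambda\rho+1/\lambda>b$.

On this space the fixed projector is the identity. The proof of Part 2 applies with these values of $b,b'$ and with $\delta=\tau=1$. ∎

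## B Limitations

The results concern one Gaussian model with a fixed data set, and they do not predict a numerical threshold for transformers. We do not know whether the horizon $n^{1/2-\epsilon}$ can be lengthened.

Turnover counts a slightly tilted direction as new. It agrees with the overlap deficit for subspaces drawn from a common basis, but can be larger otherwise.

The lower bound covers SARA in full. The upper bound covers SARA only when its basis and weights are independent of the initialization. We have not proved it for a basis recomputed along the current trajectory.
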